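\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\brank}{\underline{rank}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trace}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\man}{\mathcal{M}}
\newcommand{\ten}{\mathcal{T}}
\newcommand{\tstar}{\mathcal{T}^{\star}}

\begin{document}

\title{Rank overestimation and finite distance in the preconditioned metric of polyadic decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which tensors lie at finite distance in the preconditioned metric that Dong, Gao, Guan and Glineur introduced for polyadic tensor completion, when its shift parameter is zero. Finite distance is necessary for the linear convergence of their gradient method with bounded stepsizes, and of every method that updates one factor matrix at a time. Let the target have border rank $r$ and let $R$ be the rank parameter. We prove that $R=r$ suffices only if the target has rank $r$, whereas $R=2r-1$ always suffices. Our main result is that a proportional overestimation cannot be avoided: there are third-order tensors of arbitrarily large border rank $r$ that remain at infinite distance for all $R\le(1+c)r$, where $c>0$ is an absolute constant. The proof uses an identification result for approximate decompositions that have surplus terms and unbounded factors.
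\end{abstract}

\section{Introduction}

Polyadic models fit a partially observed tensor by a sum of $R$ rank-one terms. The tensors of rank at most $R$ need not form a closed set~\cite{dSL}. A target $\tstar$ can therefore be approximated arbitrarily well as soon as $R$ reaches its \emph{border rank} $\brank(\tstar)$, which may be smaller than $\rank(\tstar)$. For $R$ between these two numbers, arbitrarily accurate fits exist, but their factor matrices diverge. It is then unclear how fast an algorithm can approach the target.

\paragraph{Related work}
Slow convergence in the presence of diverging terms, known as a swamp, was studied by Mitchell and Burdick~\cite{MB} and Paatero~\cite{Paa}. Mohlenkamp~\cite{Moh} analyzed swamps from a dynamical viewpoint. Krijnen, Dijkstra and Stegeman~\cite{KDS} proved that minimizing sequences diverge when no best approximation exists. Convergence proofs based on the {\L}ojasiewicz inequality, such as~\cite{Usc,DGGG}, use a cluster point of the factors. McClatchey~\cite{McC} treats normalized divergent sequences under a condition on their direction of approach. On the geometric side, Jacobsson~\cite{Jac} constructed a complete homogeneous metric on the tensors of rank $r$ and multilinear rank $(r,\dots,r)$. That metric differs from the one studied here, and it allows no surplus terms.

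Our lower bound is related to Kruskal's uniqueness theorem~\cite{Kru}. Bhaskara, Charikar and Vijayaraghavan~\cite{BCV} made this theorem robust for bounded decompositions with the correct number of terms. Lovitz and Petrov~\cite{LP} obtained uniqueness results for exact decompositions with surplus terms. Taveira Blomenhofer and Lovitz~\cite{BL} showed that rank and border rank agree under Kruskal's condition. We have to allow approximation error, surplus terms and unbounded factors at the same time.

Dong, Gao, Guan and Glineur~\cite{DGGG} equip the factor matrices with a metric built from the diagonal blocks of the expected Hessian. They report that the resulting algorithms tolerate an overestimated rank parameter. The metric contains a shift $\delta$, which is $10^{-7}$ or $10^{-15}$ in their experiments. At $\delta=0$, a large change in the factors can be short in this metric, so diverging factors might travel only a finite distance. This suggests a question that, to our knowledge, has not been considered: \emph{how large must $R$ be for a given tensor to lie at finite distance?} We denote the least such $R$ by $\rank_g(\ten)$; see Definition~\ref{def:rankg}.

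\paragraph{Contributions}
We prove that every nonzero tensor satisfies
\[
\rank_g(\ten)=\brank(\ten)\iff\rank(\ten)=\brank(\ten),
\qquad
\rank_g(\ten)\le 2\brank(\ten)-1
\]
(Theorems~\ref{thm:exact} and~\ref{thm:upper}). Already in order three, $\rank_g$ can differ from both the rank and the border rank.

We then show that the upper bound has the right order of overestimation. For every $s\ge1$ we construct a third-order tensor of border rank $r=180000\,s$ with $\rank_g>r+s$ (Theorem~\ref{thm:lower}). In the worst case, the number of surplus columns needed is therefore proportional to $r$. We have not optimized the constant.

Finally, we derive lower bounds on convergence rates. If $R<\rank_g(\tstar)$, the recovery errors of preconditioned gradient descent with bounded stepsizes, and those of any alternating method, are not summable. This holds for every initial point and every sampling pattern.

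\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:metric} treats the case $R=r$ and the upper bound. The lower bound is proved in Section~\ref{sec:lower}, and the consequences for algorithms follow in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes.

\section{Preliminaries and problem statement}\label{sec:prelim}

Tensors are real and of order $k\ge3$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $[n]=\{1,\dots,n\}$. For a subspace $E$, we denote by $\pi_E$ the orthogonal projector with \emph{kernel} $E$.

Let $\man_R=\reals^{m_1\times R}\times\dots\times\reals^{m_k\times R}$. For $U=(U^{(1)},\dots,U^{(k)})\in\man_R$ with columns $u^{(i)}_l$, put
\[
\Psi(U)=\sum_{l=1}^R u^{(1)}_l\circ\dots\circ u^{(k)}_l,\qquad \mathcal S_R=\Psi(\man_R),\qquad \mathcal S_0=\{0\}.
\]
The border rank of $\ten$ is the least $R$ with $\ten\in\overline{\mathcal S_R}$. Let $K_i=K_i(U)$ be the Khatri--Rao product of the $U^{(j)}$ with $j\ne i$, so that the mode-$i$ matricization is $\Psi(U)_{(i)}=U^{(i)}K_i^T$. The metric of~\cite{DGGG} is
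\[
g_U(\xi,\eta)=\sum_{i=1}^k\trace\big(\xi^{(i)}(K_i^TK_i+\delta I)(\eta^{(i)})^T\big).
\]
We work with the seminorm obtained at $\delta=0$, which is the smallest in this family:
\[
\|\xi\|_U^2=\sum_{i=1}^k\|\xi^{(i)}K_i^T\|^2 .
\]
A sequence $(U_t)$ is \emph{alternating} if each step changes at most one factor matrix. In that case
\begin{equation}\label{eq:alt}
\|U_{t+1}-U_t\|_{U_t}=\|\Psi(U_{t+1})-\Psi(U_t)\|.
\end{equation}

We use standard facts about semialgebraic sets~\cite{BCR}: dimension counting, the existence of semialgebraic sections, and finite partitions into $C^1$ manifolds on which given semialgebraic functions are $C^1$. We also use the following two results. Random subsets are always uniformly distributed.

\begin{theorem}[Linearity test~\cite{BLR,BCHKS}]\label{thm:blr}
Let $\Gamma$ be a finite set and $\chi:2^\Gamma\to\{0,1\}$. There is $\Lambda\subset\Gamma$ such that, for independent random $S,S'\subset\Gamma$ and congruences modulo $2$,
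\[
\Pr\big[\chi(S)\not\equiv|S\cap\Lambda|\big]\le\Pr\big[\chi(S)+\chi(S')\not\equiv\chi(S\triangle S')\big].
\]
\end{theorem}

\begin{theorem}[Quasi-convex decomposition~\cite{KP}]\label{thm:kp}
Every semialgebraic set is a finite union of semialgebraic sets with the following property. Any two points of one of these sets are joined, within that set, by a curve whose length is at most a constant times their Euclidean distance.
\end{theorem}

\paragraph{Problem statement}
We want to compare the following quantity with the border rank.

\begin{definition}\label{def:rankg}
A tensor $\ten$ is \emph{at finite distance in $\man_R$} if there are $U_t\in\man_R$ with $\Psi(U_t)\to\ten$ and
\begin{equation}\label{eq:length}
\sum_{t\ge0}\Big(\|U_{t+1}-U_t\|_{U_t}+\|\Psi(U_{t+1})-\Psi(U_t)\|\Big)<\infty .
\end{equation}
The least such $R$ is denoted by $\rank_g(\ten)$.
\end{definition}

Adding zero columns preserves~\eqref{eq:length}, and clearly $\brank\le\rank_g\le\rank$.

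We use sequences because algorithms produce them. All our bounds also hold if finite distance is defined by piecewise $C^1$ curves with $\int_0^\infty\|\dot U\|_U\,dt<\infty$. Indeed, $\|\mathrm D\Psi(U)[\xi]\|\le\sqrt k\,\|\xi\|_U$, so a fine enough sampling of such a curve satisfies~\eqref{eq:length}. Conversely, the sequences that we construct are alternating, and the seminorm of a step is constant along the corresponding line segment.

The question is specific to the block-diagonal metric. For the Gauss--Newton seminorm $\|\mathrm D\Psi(U)[\xi]\|$, the curve selection lemma gives a curve of finite length to every point of $\overline{\mathcal S_R}$.

\section{Finite distance in the preconditioned metric}\label{sec:metric}

In this section, we first show that a term that cannot be deleted cheaply cannot be moved cheaply. We then show how surplus columns remove this obstruction.

\subsection{The cost of deleting a term}

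Let $\theta_{i,l}(U)$ be the distance from the $l$-th column of $K_i$ to the span of its other columns, and let
\[
\rho_{i,l}(U)=\|u_l^{(i)}\|\,\theta_{i,l}(U).
\]
This is the change in the tensor when term $l$ is deleted and $U^{(i)}$ is refitted. It is analogous to the saliency used in network pruning~\cite{HS}.

\begin{lemma}\label{lem:del}
Let $U\in\man_R$, $i\in[k]$ and $l\in[R]$.
\begin{enumerate}
\item[(a)] $\theta_{i,l}\|\xi^{(i)}_l\|\le\|\xi\|_U$ for every $\xi$. In particular, $\rho_{i,l}\|\xi_l^{(i)}\|\le\|u_l^{(i)}\|\,\|\xi\|_U$.
\item[(b)] $\rho_{i,l}\|v\|\ge\|\Psi(U)_{(i)}v\|$ for every $v$ orthogonal to the columns of $K_i$ other than the $l$-th.
\item[(c)] $\rho_{i,l}\ge\dist(\Psi(U),\mathcal S_{R-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[K_i]_{:,l}=y+\sum_{l'\ne l}z_{l'}[K_i]_{:,l'}$ with $y$ orthogonal to the other columns, so that $\|y\|=\theta_{i,l}$. Part (a) follows from $\xi^{(i)}K_i^Ty=\|y\|^2\xi^{(i)}_l$. Part (b) follows from $\Psi(U)_{(i)}v=\langle y,v\rangle u^{(i)}_l$. For (c), the matrix
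\[
\Psi(U)_{(i)}-u^{(i)}_ly^T=\sum_{l'\ne l}\big(u^{(i)}_{l'}+z_{l'}u^{(i)}_l\big)[K_i]_{:,l'}^T
\]
is the matricization of an element of $\mathcal S_{R-1}$.
\end{proof}

\begin{proposition}\label{prop:complete}
If $\sum_t\|U_{t+1}-U_t\|_{U_t}<\infty$ and $\liminf_t\dist(\Psi(U_t),\mathcal S_{R-1})>0$, then $(U_t)$ converges in $\man_R$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:del}(a) and (c), each column $u_t$ of each factor satisfies $\|u_{t+1}-u_t\|\le\epsilon_t\|u_t\|$ for large $t$, where $\sum_t\epsilon_t<\infty$. Since $\prod_t(1+\epsilon_t)<\infty$, the sequence $(u_t)$ is bounded. Its increments are therefore summable.
\end{proof}

\begin{theorem}\label{thm:exact}
$\rank_g(\ten)=\brank(\ten)$ if and only if $\rank(\ten)=\brank(\ten)$.
\end{theorem}

\begin{proof}
Let $R=\brank(\ten)\ge1$, so that $\dist(\ten,\mathcal S_{R-1})>0$. By Proposition~\ref{prop:complete}, a sequence in $\man_R$ as in Definition~\ref{def:rankg} converges. Its limit decomposes $\ten$ with $R$ terms. The converse is immediate.
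\end{proof}

\subsection{Reaching the border with surplus columns}

\begin{theorem}\label{thm:upper}
Let $\ten=\ten_1+\dots+\ten_N$ with $r_a=\brank(\ten_a)\ge1$, and let $R=\sum_ar_a+\max_ar_a-1$. There is an alternating sequence in $\man_R$ along which $\|\Psi(U_t)-\ten\|$ is bounded by a geometric sequence tending to zero. Hence $\rank_g(\ten)\le R$. In particular, $\rank_g(\ten)\le2\brank(\ten)-1$ for $\ten\ne0$.
\end{theorem}

\begin{proof}
For each $a$, take $V_{a,n}\in\man_{r_a}$ with $\Psi(V_{a,n})\to\ten_a$. We may assume that its first columns $v_n^{(i)}$ in the modes $i\ge2$ are unit vectors converging to some $v^{(i)}$. Multiply the $i$-th factor by $I+(v^{(i)}-v_n^{(i)})(v_n^{(i)})^T$, which tends to $I$. This keeps the limit $\ten_a$ and makes these first columns independent of $n$. Passing to a subsequence, we have $\|\Psi(V_{a,n})-\ten_a\|\le2^{-n}$.

Store all the $V_{a,n}$ in one point of $\man_R$. The remaining $\max_ar_a-1$ columns are \emph{idle}, meaning that their mode-$1$ vectors are zero. We replace $V_{a,n}$ by $V_{a,n+1}$ in $k$ steps.

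The first $k-1$ steps copy modes $2,\dots,k$ of the last $r_a-1$ terms of $V_{a,n+1}$ into idle columns. They do not change the tensor. The last step changes $U^{(1)}$. It updates the first term, switches on the copied terms, and makes the $r_a-1$ old columns idle.

Do this for $a=1,\dots,N$, then increase $n$ and repeat. Round $n$ has $kN$ steps, and the error during it is at most $N2^{-n}$. Together with~\eqref{eq:alt}, this gives~\eqref{eq:length}.
\end{proof}

\begin{example}\label{ex:W}
The tensor $\mathcal W=e_2\circ e_1\circ e_1+e_1\circ e_2\circ e_1+e_1\circ e_1\circ e_2$ has border rank $2$ and rank $3$. The direct sum of $n$ copies is the multiplication tensor of $(\reals[x]/(x^2))^n$, up to a change of bases. It has border rank $2n$ and, by the Alder--Strassen bound~\cite{AS}, rank $3n$. Theorems~\ref{thm:exact} and~\ref{thm:upper} give $\rank_g=2n+1$.
\end{example}

\section{A linear lower bound}\label{sec:lower}

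In Example~\ref{ex:W}, one surplus column serves all the diverging pairs in turn. We now construct a tensor for which this kind of reuse fails. We show that most terms of any nearby decomposition are identifiable (Lemma~\ref{lem:ident}). These terms share a common scale, which diverges and is expensive to change (Lemma~\ref{lem:scale}). The identifiable terms may vary along a sequence, and Lemma~\ref{lem:sum} controls the effect of this variation.

Throughout this section, $k=3$, $s\ge1$, and
\[
q=15000\,s,\qquad m=6q,\qquad r=12q,\qquad R=r+s .
\]

\subsection{The target tensor}

For $Z\in\reals^{m\times m}$, define $\beta_j\in\reals^{2m}$, $\gamma_j\in\reals^m$ and $P_j,Q\in\reals^{2m\times m}$ by
\[
(\beta_1\cdots\beta_r)=\begin{pmatrix}I&Z\\0&0\end{pmatrix},\quad
(\gamma_1\cdots\gamma_r)=\begin{pmatrix}-Z^T&I\end{pmatrix},\quad
P_j=\beta_j\gamma_j^T,\quad Q=\begin{pmatrix}0\\I\end{pmatrix}.
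\]
For $x=(x',x'')\in\reals^m\times\reals^m$, the upper block of $\sum_jx_jP_j$ has entries $(x''_b-x'_a)Z_{ab}$. In particular, $\sum_jP_j=0$.

\begin{lemma}\label{lem:generic}
For generic $Z$, the following hold.
\begin{enumerate}
\item[(P1)] Any $m$ of the $\beta_j$ are linearly independent, and so are any $m$ of the $\gamma_j$.
\item[(P2)] If $\sum_jx_jP_j$ has rank $n\le q$, then $x$ is constant outside a set of $n$ indices.
\end{enumerate}
\end{lemma}

\begin{proof}
(P1) holds when all minors of $Z$ are nonzero. If some value occurs more than $m$ times in $x$, subtract it from all entries. By (P1), the rank then equals the number of nonzero entries, which gives (P2) for such $x$.

Suppose that no value occurs more than $m$ times. We claim that there are $I,J\subset[m]$ of size $2q$ with $x'_a\ne x''_b$ on $I\times J$. If a value occurs at least $2q$ times in $x'$, then at least $2q$ entries of $x''$ differ from it, and the claim follows. Otherwise, greedily split $\reals$ into two classes, each containing at least $2q$ entries of $x'$. One class contains at least $3q$ entries of $x''$. Take $J$ from this class and $I$ from the other.

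For fixed $x$, requiring the $I\times J$ block to have rank at most $q$ imposes codimension $q^2$ on $Z$. So the matrices $Z$ for which this happens for some such $x$ form a semialgebraic set of dimension at most $m^2-q^2+r<m^2$.
\end{proof}

Fix such a $Z$. Let $\tstar\in\reals^{r\times2m\times m}$ have the mode-$1$ slices
\[
P_1,\ \dots,\ P_{r-1},\ Q .
\]
For $x\in\reals^r$, let $\ten(x)$ denote the combination of the slices of $\ten$ with coefficients $x$. By (P2), any $r-1$ of the $P_j$ are independent. Thus $x\mapsto\tstar(x)$ is an isomorphism onto $L=\spn\{P_1,\dots,P_r,Q\}$, and $\brank(\tstar)\ge r$.

The reverse inequality uses the device of Sch\"onhage's direct sum construction~\cite{Sch}. Write $Q=\sum_jy_j\gamma_j^T$, and let $P_j^\epsilon=(\beta_j+\epsilon y_j)\gamma_j^T$. The span of these $r$ rank-one matrices contains $Q=\epsilon^{-1}\sum_jP^\epsilon_j$, and $P^\epsilon_j\to P_j$. Hence $\brank(\tstar)=r$.

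An element of $L$ that involves $Q$ has rank $m>q$. By (P2), therefore,
\begin{equation}\label{eq:sparse}
\text{every $M\in L$ of rank $n\le q$ is a combination of $n$ of the $P_j$.}
\end{equation}
This is the only representation of $M$ with at most $q$ terms, and we call its index set the \emph{support} of $M$. Since $3q<r$, the coefficients depend linearly on $M$ in any subspace of $L$ consisting of matrices of rank at most $q$.

\subsection{Identification of most terms}

We write $a_l,b_l,c_l$ for the columns of the three factors. We consider sequences indexed by $n$, and usually suppress this index. A subsequence can always be chosen along which finitely many given subspaces have constant dimensions and converge. A bar denotes such a limit.

A column $l\in[R]$ is \emph{regular with label $j$} along a sequence if $\rho_{2,l}$ and $\rho_{3,l}$ are eventually bounded away from zero and the lines $\reals b_l$ and $\reals c_l$ converge to $\reals\beta_j$ and $\reals\gamma_j$.

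\begin{lemma}\label{lem:ident}
Let $U_n\in\man_R$ and $\ten_n=\Psi(U_n)\to\tstar$. Along a subsequence, there are at least $R-550s$ regular columns with distinct labels.
\end{lemma}

\begin{proof}
\emph{Step 1: a map from sets of columns to sets of labels.} As in proofs of Kruskal's theorem, we use contractions that annihilate most terms. For $S\subset[R]$, let
\[
X_S=\{a_l:l\notin S\}^\perp,\qquad B_S=\spn\{b_l:l\in S\},\qquad C_S=\spn\{c_l:l\in S\}.
\]
Pass to a subsequence along which all these subspaces converge, and put $L_S=\tstar(\bar X_S)$. Then $\dim L_S\ge|S|-s$. For $x\in X_S$ we have $\ten_n(x)=\sum_{l\in S}\langle x,a_l\rangle b_lc_l^T$. Taking limits gives
\begin{equation}\label{eq:kill}
\pi_{\bar B_{S_1}}\,M\,\pi_{\bar C_{S_2}}=0\qquad\text{for all }M\in L_{S_1\cup S_2}.
\end{equation}
In particular, each $M\in L_S$ has its column space in $\bar B_S$ and its row space in $\bar C_S$, so its rank is at most $|S|$.

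For $|S|\le q$, let $\sigma(S)$ be the union of the supports of the elements of $L_S$. It is the support of a generic element of $L_S$, it increases with $S$, and by~\eqref{eq:sparse}
\begin{equation}\label{eq:size}
|S|-s\le|\sigma(S)|\le|S|.
\end{equation}
By (P1), each $j\in\sigma(S)$ satisfies $\beta_j\in\bar B_S$ and $\gamma_j\in\bar C_S$. Also by (P1), $\bar B_S$ contains at most $|S|$ of the $\beta_j$, and likewise for $\bar C_S$. Hence the set $\sigma^+(S)=\{j:\beta_j\in\bar B_S\text{ or }\gamma_j\in\bar C_S\}$ contains $\sigma(S)$, and
\begin{equation}\label{eq:plus}
|\sigma^+(S)\setminus\sigma(S)|\le2s .
\end{equation}

\emph{Step 2: the map is almost additive.} Let $S$ be the disjoint union of $S_1$ and $S_2$, with $|S|\le q$. Put $D=\sigma(S)\setminus(\sigma(S_1)\cup\sigma(S_2))$. For a generic $M\in L_S$, equation~\eqref{eq:kill} reads
\[
\sum_{j\in D}x_j(\pi_{\bar B_{S_1}}\beta_j)(\pi_{\bar C_{S_2}}\gamma_j)^T=0,\qquad x_j\ne0 .
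\]
The left vectors span a space of dimension at least $|D|+|\sigma(S_1)|-|S_1|\ge|D|-s$. The right vectors likewise span at least $|D|-s$ dimensions. Sylvester's rank inequality gives $|D|\le2s$, and then~\eqref{eq:size} gives $|\sigma(S_1)\cap\sigma(S_2)|\le3s$.

Let $\chi_j(S)$ be the indicator of $j\in\sigma(S)$. We have shown that $\chi_j(S)=\chi_j(S_1)+\chi_j(S_2)$ for all but at most $5s$ labels $j$.

Fix $\Gamma\subset[R]$ with $|\Gamma|=q$. For $S,S'\subset\Gamma$, each of $S$, $S'$ and $S\triangle S'$ is a disjoint union of two of the sets $S\setminus S'$, $S'\setminus S$ and $S\cap S'$. So $\chi_j(S)+\chi_j(S')\equiv\chi_j(S\triangle S')$ for all but at most $15s$ labels. By Theorem~\ref{thm:blr} and~\eqref{eq:plus}, there are sets $\Lambda_j\subset\Gamma$ such that, for random $S\subset\Gamma$,
\[
\epsilon_j:=\Pr\big[\chi_j(S)\not\equiv|S\cap\Lambda_j|\big]+\Pr\big[j\in\sigma^+(S)\setminus\sigma(S)\big]
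\quad\text{satisfies}\quad\sum_j\epsilon_j\le17s .
\]

\emph{Step 3: most columns control a label.} For $l\in\Gamma$ and random $S\subset\Gamma\setminus\{l\}$, let $\mathcal E_{j,l}$ be the event that $j\in\sigma(S\cup\{l\})\setminus\sigma^+(S)$. If $l\in\Lambda_j$, then adding $l$ changes the parity of $|S\cap\Lambda_j|$. Since $\chi_j$ is increasing, this gives $\Pr[\mathcal E_{j,l}]\ge1-2\epsilon_j$.

Call $l$ \emph{active} if $\Pr[\mathcal E_{j,l}]\ge3/4$ for some $j$, and let $\Gamma_0$ be the set of inactive columns of $\Gamma$. We claim that, for random $S\subset\Gamma$,
\[
\Pr[j\in\sigma(S\cap\Gamma_0)]\le8\epsilon_j .
\]
This is trivial if $\epsilon_j>1/8$. If $\Lambda_j=\emptyset$, the probability is at most $\Pr[j\in\sigma(S)]\le\epsilon_j$. In the remaining case, any $l\in\Lambda_j$ is active, so the probability is at most $\Pr[j\in\sigma(S\setminus\{l\})]\le2\epsilon_j$.

Summing over $j$ and using~\eqref{eq:size}, we get $|\Gamma_0|/2-s\le136s$. Thus $|\Gamma_0|\le274s$.

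\emph{Step 4: most active columns are regular.} Let $\Pr[\mathcal E_{j,l}]\ge3/4$ and take $S\in\mathcal E_{j,l}$. Choose generic $x\in\bar X_{S\cup\{l\}}$ and $z\in\bar C_S^\perp$. The vector $\tstar(x)z$ is a combination, with nonzero coefficients, of the $\beta_{j'}$ indexed by
\[
I'_l=\{j'\in\sigma(S\cup\{l\}):\gamma_{j'}\notin\bar C_S\}.
\]
This set contains $j$, so the vector is nonzero. By~\eqref{eq:kill}, it spans $\bar B_{\{l\}}$. By (P1), this line determines $I'_l$, which is therefore the same for all $S\in\mathcal E_{j,l}$.

Take $x_n\in X_{S\cup\{l\}}$ and $z_n\in C_S^\perp$ converging to $x$ and $z$. Then $z_n\otimes x_n$ is orthogonal to $c_{l'}\otimes a_{l'}$ for all $l'\ne l$, and $\ten_n(x_n)z_n\to\tstar(x)z\ne0$. Lemma~\ref{lem:del}(b) gives $\liminf\rho_{2,l}>0$.

Exchanging modes $2$ and $3$ gives $\liminf\rho_{3,l}>0$ and a set $I''_l\ni j$ describing $\bar C_{\{l\}}$. Put $I_l=I'_l\cup I''_l$. If $I_l=\{j\}$, then $l$ is regular with label $j$.

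For $j'\in I_l$ and $S\in\mathcal E_{j,l}$, we have $\chi_{j'}(S)=0$ and $\chi_{j'}(S\cup\{l\})=1$. By monotonicity, $\chi_{j'}(S)$ equals the indicator of $l\in S$ for at least $7/8$ of the sets $S\subset\Gamma$. The indicators of two distinct columns agree on only half of these sets. Hence the $I_l$ are pairwise disjoint.

There are at least $q-274s$ nonempty sets $I_l$, and they lie in $\sigma(\Gamma)$, which has at most $q$ elements. So at least $q-548s$ of them are singletons. We conclude that every set of $q$ columns contains regular columns with at least $q-548s$ distinct labels.

\emph{Step 5: conclusion.} Select one regular column in $[R]$ for each label that occurs. Suppose that at least $549s$ columns are unselected. Choose $\Gamma$ of size $q$ containing $549s$ of them, together with the selected column of every label that they carry. Then at most $q-549s$ labels occur in $\Gamma$, which contradicts Step 4.
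\end{proof}

\subsection{The scale of a decomposition}

Let $N_l(U)=[a_l]_r\,b_lc_l^T$ be the last slice of the $l$-th term. Fix $\eta>0$ so small that the cones
\[
\mathcal O_j=\{M:|\langle M,P_j\rangle|>(1-\eta)\|M\|\,\|P_j\|\},\qquad j\in[r],
\]
are disjoint. Define
\[
\nu_j(U)=\max\Big\{1,\sum_{l:\,N_l(U)\in\mathcal O_j}\|N_l(U)\|\Big\},\qquad
\Delta_j(U,U')=\log\frac{\nu_j(U')}{\nu_j(U)} .
\]
The functions $\nu_j$ are semialgebraic.

\begin{lemma}\label{lem:scale}
Let $U_n,U'_n\in\man_R$ be such that $\ten_n=\Psi(U_n)$ and $\ten'_n=\Psi(U'_n)$ tend to $\tstar$, and let $h=\|\ten'_n-\ten_n\|$. There are a subsequence and a set $G\subset[r]$ with $|G|\ge0.9r$ such that, for all $j,j_0\in G$:
\begin{enumerate}
\item[(a)] $\nu_j(U_n)\to\infty$;
\item[(b)] $\Delta_j(U_n,U'_n)-\Delta_{j_0}(U_n,U'_n)=O(h)$;
\item[(c)] if $\|U'_n-U_n\|_{U_n}\to0$, then $\Delta_j(U_n,U'_n)=O(\|U'_n-U_n\|_{U_n})$.
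\end{enumerate}
\end{lemma}

\begin{proof}
Select columns in both sequences by Lemma~\ref{lem:ident}. We may assume that the cone containing a given $N_l$, if any, does not depend on $n$. Let $G_0$ be the set of labels $j$ that have selected columns $l(j)$ in $U_n$ and $l'(j)$ in $U'_n$, and such that $\mathcal O_j$ contains the last slice of no unselected column of either sequence. Then $|G_0|\ge r-2200s$.

For $j\in G_0$, let $Y_j$ be the multiple of $b_{l(j)}c_{l(j)}^T$ with $Y_j-P_j\perp P_j$. Then $Y_j\to P_j$. Writing $N_{l(j)}=w_jY_j$, we have for large $n$
\begin{equation}\label{eq:nu}
\nu_j(U_n)=\max\{1,|w_j|\,\|Y_j\|\}.
\end{equation}
Define $Y'_j$ and $w'_j$ from $U'_n$ in the same way.

\emph{Step 1: $Y'_j-Y_j=O(h)$ for all but at most $4s$ labels in $G_0$.} Along a subsequence, each $j$ satisfies either this bound, or $Y'_j\ne Y_j$ and $h=o(\|Y'_j-Y_j\|)$. Suppose that the second case holds on a set $D$ of $4s+1$ labels. For $j\in D$, we may assume that $(Y'_j-Y_j)/\|Y'_j-Y_j\|$ converges. The limit $V_j$ is nonzero, orthogonal to $P_j$, and tangent at $P_j$ to the manifold of rank-one matrices. Thus $V_j=\dot\beta_j\gamma_j^T+\beta_j\dot\gamma_j^T$ for some $\dot\beta_j,\dot\gamma_j$.

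Let $E=\spn\{b_lc_l^T:l\in[R]\}$, and define $E'$ likewise from $U'_n$. Let $J'$ be the orthogonal complement of $\ten'_n(\reals^r)$ in $E'$. Then $W=E+J'$ has dimension at most $r+2s$, and it contains $\ten_n(\reals^r)$ and the $Y_j$. Moreover, $Y'_j\in\ten'_n(x)+J'$ for a bounded $x$, so $\dist(Y'_j,W)=O(h)$. It follows that $\bar W$ contains both $L$ and $\mathcal V=\spn\{P_j,V_j:j\in D\}$.

An element of $\mathcal V\cap L$ has rank at most $2|D|\le q$. It vanishes when the $\beta_j$, $j\in D$, are projected out on the left and the $\gamma_j$, $j\in D$, on the right. By~\eqref{eq:sparse} and (P1), its support lies in $D$. Hence
\[
\dim\mathcal V-|D|\le\dim\bar W-\dim L\le2s .
\]

Now use bases that extend $(\beta_j)_{j\in D}$ and $(\gamma_j)_{j\in D}$. Each $V_j$ is supported in row $j$ and column $j$, and has a nonzero entry away from position $(j,j)$. Any position is used by at most two of the $V_j$. A matrix with $|D|$ nonzero rows and at most two nonzero entries per column has rank at least $|D|/2$, because a column basis must meet every row. Applied to the off-diagonal parts of the $V_j$, this gives $\dim\mathcal V-|D|\ge|D|/2>2s$, a contradiction.

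Let $G_1\subset G_0$ be the set of labels with $Y'_j-Y_j=O(h)$. Then $|G_1|\ge r-2204s$.

\emph{Step 2: removing the other terms.} Let $F$ be spanned by the $\beta_j$ with $j\notin G_1$ and by the mode-$2$ vectors of all columns of $U_n$ and $U'_n$ other than the $l(j)$ and $l'(j)$, respectively, with $j\in G_1$. Then $\dim F\le6614s\le q/2$. Put
\[
G=\{j:\beta_j\notin\bar F\}\subset G_1 .
\]
By (P1), $|G|\ge r-q/2\ge0.9r$.

Let $H$ be spanned by the row spaces of the $Y_j$ with $j\in G_1\setminus G$, and let $H'$ be spanned by those of the corresponding $Y'_j$. By (P1) and Step 1, both converge to $\bar H=\spn\{\gamma_j:j\in G_1\setminus G\}$, and $\pi_{H'}-\pi_H=O(h)$. Define
\[
\Pi M=\pi_FM\pi_H,\qquad\Pi'M=\pi_FM\pi_{H'} .
\]
Both maps converge to $\bar\Pi M=\pi_{\bar F}M\pi_{\bar H}$. The map $\Pi$ annihilates $b_lc_l^T$ unless $l=l(j)$ with $j\in G$, and $\Pi'$ does the same for $U'_n$. The last slices $N$ and $N'$ of $\ten_n$ and $\ten'_n$, which tend to $Q$, therefore satisfy
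\begin{equation}\label{eq:rel}
\Pi N=\sum_{j\in G}w_j\Pi Y_j,\qquad\Pi'N'=\sum_{j\in G}w'_j\Pi'Y'_j .
\end{equation}

Since $\bar\Pi P_j=0$ for $j\notin G$, we have $\sum_{j\in G}\bar\Pi P_j=0$. We claim that, up to scaling, this is the only linear relation among $\bar\Pi Q$ and the $\bar\Pi P_j$, $j\in G$.

Indeed, suppose that $M=x_0Q+\sum_{j\in G}x_jP_j$ satisfies $\bar\Pi M=0$. Then $\rank M\le\dim\bar F+\dim\bar H\le q$, so $x_0=0$. By (P2), after subtracting a multiple of the known relation, at most $q$ of the $x_j$, $j\in G$, are nonzero. The corresponding vectors $\pi_{\bar H}\gamma_j$ are independent by (P1), and the vectors $\pi_{\bar F}\beta_j$ are nonzero. So all these $x_j$ vanish, which proves the claim.

In particular, for every $j_0\in G$,
\begin{equation}\label{eq:indep}
\Pi N\text{ and the }\Pi Y_j,\ j\in G\setminus\{j_0\},\text{ converge to an independent family.}
\end{equation}

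\emph{Step 3: the estimates.} By~\eqref{eq:rel} and the claim, the line spanned by $((w_j)_{j\in G},-1)$ converges to the line spanned by $(1,\dots,1,0)$. Thus $|w_j|\to\infty$ and $w_j/w_{j_0}\to1$. The same holds for $w'$. With~\eqref{eq:nu}, this proves (a).

In the second identity of~\eqref{eq:rel}, replacing $\Pi',N',Y'_j$ by $\Pi,N,Y_j$ causes an error $O(|w'_{j_0}|h)$. Subtract $\omega=w'_{j_0}/w_{j_0}$ times the first identity to get
\[
(1-\omega)\Pi N-\sum_{j\in G\setminus\{j_0\}}(w'_j-\omega w_j)\Pi Y_j=O(|w'_{j_0}|h).
\]
By~\eqref{eq:indep}, $w'_j-\omega w_j=O(|w'_{j_0}|h)$. Hence $w'_j/w_j=\omega(1+O(h))$. Since $\|Y'_j\|/\|Y_j\|=1+O(h)$, we obtain (b).

Finally, let $j\in G$ and $l=l(j)$. Then
\[
|[a_l]_r|\,\theta_{1,l}=\dist\big(N,\spn\{b_{l'}c_{l'}^T:l'\ne l\}\big).
\]
This is bounded away from zero by~\eqref{eq:indep}, because $\Pi$ does not increase norms. The quantities $\rho_{2,l}$ and $\rho_{3,l}$ are also bounded away from zero, because $l$ is regular. By Lemma~\ref{lem:del}(a), each of $[a_l]_r$, $b_l$ and $c_l$ changes by a relative amount $O(\|U'_n-U_n\|_{U_n})$ from $U_n$ to $U'_n$.

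Under the hypothesis of (c), the same is then true of $N_l$. So $N_l(U'_n)\in\mathcal O_j$ for large $n$, which forces $l=l'(j)$. Now (c) follows from~\eqref{eq:nu}.
\end{proof}

We measure the change of scale by
\[
d(U,U')=\text{the median of }\Delta_1(U,U'),\dots,\Delta_r(U,U'),
\]
taken as the mean of the two middle values. Note that $d(U',U)=-d(U,U')$.

\begin{proposition}\label{prop:uniform}
There are a ball $\mathcal B$ centered at $\tstar$ and $\kappa>0$ such that, for all $U,U'\in\man_R$ with $\Psi(U),\Psi(U')\in\mathcal B$:
\begin{enumerate}
\item[(i)] $|\Delta_j(U,U')-d(U,U')|\le\kappa\|\Psi(U')-\Psi(U)\|$ for at least $0.9r$ labels $j$;
\item[(ii)] $|d(U,U')|\le\kappa\|U'-U\|_U$ whenever $\|U'-U\|_U\le1/\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Otherwise, take counterexamples $U_n,U'_n$ for the radius $1/n$ and $\kappa=n$, and apply Lemma~\ref{lem:scale}. Since $|G|>r/2$, the median lies between the least and the greatest of the $\Delta_j$ with $j\in G$. Parts (b) and (c) give a contradiction.
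\end{proof}

\subsection{Summation along a sequence}

The exceptional labels in (i) depend on the pair $U,U'$. We use semialgebraicity to show that the resulting errors add up to at most a constant times the length.

\begin{lemma}\label{lem:sum}
There is $\kappa'>0$ such that, for all $n$ and all $U_0,\dots,U_n\in\man_R$ with $\ten_t=\Psi(U_t)\in\mathcal B$,
\begin{equation}\label{eq:defect}
\Big|d(U_0,U_n)-\sum_{t<n}d(U_t,U_{t+1})\Big|\le\kappa'\sum_{t<n}\|\ten_{t+1}-\ten_t\| .
\end{equation}
\end{lemma}

\begin{proof}
Call the left side of~\eqref{eq:defect} the \emph{defect} of the sequence, and the sum on the right its \emph{length}. Three sets of at least $0.9r$ labels have a common element, and each $\Delta_j$ is additive. So Proposition~\ref{prop:uniform}(i) gives
\begin{equation}\label{eq:tri}
\text{defect}\le2\kappa\cdot\text{length}\qquad\text{for sequences of three points.}
\end{equation}

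\emph{Step 1: finitely many pieces with a potential.} Let $\hat U$ be a semialgebraic section of $\Psi$ over $\mathcal S_R\cap\mathcal B$, and put $\phi_j=\log(\nu_j\circ\hat U)$. Partition $\mathcal S_R\cap\mathcal B$ into finitely many semialgebraic $C^1$ manifolds on which all the $\phi_j$ are $C^1$.

Fix a point $\ten$ of one of them. Apply (i) along a curve through $\ten$. For each unit tangent vector $v$, this gives a set $G$ of at least $0.9r$ labels with
\[
|\mathrm D(\phi_j-\phi_{j'})(\ten)[v]|\le2\kappa\qquad\text{for }j,j'\in G .
\]
Some $G$ serves a subset of the unit sphere of normalized measure at least $2^{-r}$. A linear form of large norm is bounded by $2\kappa$ only on a band of small measure. For this $G$, therefore,
\[
\|\mathrm D(\phi_j-\phi_{j'})(\ten)\|\le\kappa_0\qquad\text{for }j,j'\in G,
\]
where $\kappa_0$ depends only on $\kappa$, $r$ and the ambient dimension.

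For each manifold and each $G$, the points satisfying this bound form a semialgebraic set, because $\mathrm D\phi_j=\mathrm D(\nu_j\circ\hat U)/(\nu_j\circ\hat U)$. Apply Theorem~\ref{thm:kp} to these sets and integrate along the curves that it provides. We obtain finitely many \emph{pieces} covering $\mathcal S_R\cap\mathcal B$. Each piece has a set $G$ such that $\phi_j-\phi_{j'}$ is Lipschitz on the piece for all $j,j'\in G$.

Fix a piece and a label $j$ in its set $G$. The set $G$ meets the set of labels in (i). So, for $\ten,\ten'$ in the piece,
\[
d(\hat U(\ten),\hat U(\ten'))=\phi_j(\ten')-\phi_j(\ten)+O(\|\ten'-\ten\|)
\]
with a uniform constant. For $\Psi(U)=\ten$, put $\Phi(U)=\phi_j(\ten)+d(\hat U(\ten),U)$. Two applications of~\eqref{eq:tri} give
\[
d(U,U')=\Phi(U')-\Phi(U)+O(\|\Psi(U')-\Psi(U)\|)
\]
whenever both tensors lie in the piece. By telescoping, \eqref{eq:defect} holds with some constant $\kappa_1$ for all sequences whose tensors lie in a single piece.

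\emph{Step 2: induction on the number of pieces.} By~\eqref{eq:tri}, adding one arbitrary point at each end of a sequence increases the admissible constant in~\eqref{eq:defect} by at most $4\kappa$.

Suppose that $\kappa_{\mu-1}$ works for sequences covered by $\mu-1$ pieces, and take a sequence covered by $\mu$ pieces. Mark its two endpoints and all its points in the first piece. The points strictly between two consecutive marks lie in $\mu-1$ pieces. So each segment between consecutive marks has defect at most $\kappa_{\mu-1}+4\kappa$ times its length.

The subsequence of marked points has defect at most $\kappa_1+4\kappa$ times its length, which is at most the total length. Adding these bounds shows that $\kappa_\mu=\kappa_{\mu-1}+\kappa_1+8\kappa$ works. There are finitely many pieces, so the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $s\ge1$, the third-order tensor $\tstar$ satisfies
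\[
\brank(\tstar)=r=180000\,s\qquad\text{and}\qquad\rank_g(\tstar)>r+s .
\]
\end{theorem}

\begin{proof}
Suppose that $U_t\in\man_{r+s}$ satisfy~\eqref{eq:length} and $\Psi(U_t)\to\tstar$. After discarding finitely many terms, we have $\Psi(U_t)\in\mathcal B$ and $\|U_{t+1}-U_t\|_{U_t}\le1/\kappa$ for all $t$. By Proposition~\ref{prop:uniform}(ii) and Lemma~\ref{lem:sum},
\[
\sup_n|d(U_0,U_n)|\le\kappa\sum_t\|U_{t+1}-U_t\|_{U_t}+\kappa'\sum_t\|\Psi(U_{t+1})-\Psi(U_t)\|<\infty .
\]
On the other hand, Lemma~\ref{lem:scale}(a) with $U'_n=U_n$ gives a subsequence along which $\nu_j(U_n)\to\infty$ for at least $0.9r$ labels. Along it, $d(U_0,U_n)\to\infty$. This is a contradiction.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

In this section, $\tstar$ is again an arbitrary tensor of order $k$. It is observed on a nonempty index set $\Omega$ with sampling rate $p=|\Omega|/(m_1\cdots m_k)$. We consider the unregularized cost
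\[
f(U)=\frac1{2p}\|\mathcal P_\Omega(\Psi(U)-\tstar)\|^2,
\]
where $\mathcal P_\Omega$ sets the unobserved entries to zero. The Riemannian gradient descent (RGD) step of~\cite{DGGG} is
\begin{equation}\label{eq:rgd}
U^{(i)}_{t+1}=U^{(i)}_t-\frac{\alpha_t}{p}\big[\mathcal P_\Omega(\Psi(U_t)-\tstar)\big]_{(i)}K_i(K_i^TK_i+\delta_tI)^\dagger,\qquad i\in[k],
\end{equation}
with $K_i=K_i(U_t)$. We allow arbitrary shifts $\delta_t\ge0$.

For a fixed shift $\delta>0$, the matrix $K_i(K_i^TK_i+\delta I)^{-1}$ has operator norm at most $1/(2\sqrt\delta)$. With bounded stepsizes, summable errors then force the factors to converge, so that $R\ge\rank(\tstar)$. The next result limits what can be gained by decreasing or removing the shift.

\begin{corollary}\label{cor:rate}
Let $R<\rank_g(\tstar)$. Let $(U_t)$ in $\man_R$ be either any alternating sequence, or a sequence generated by~\eqref{eq:rgd} with bounded stepsizes $\alpha_t$. Then
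\[
\sum_t\|\Psi(U_t)-\tstar\|=\infty .
\]
In particular, $\Psi(U_t)$ does not converge linearly to $\tstar$.
\end{corollary}

\begin{proof}
If the errors were summable, the increments of $\Psi(U_t)$ would be summable too. For an alternating sequence, \eqref{eq:alt} then gives~\eqref{eq:length}. For RGD, the matrix $K_i(K_i^TK_i+\delta_tI)^\dagger K_i^T$ has operator norm at most $1$, so
\[
\|U_{t+1}-U_t\|_{U_t}\le\sqrt k\,|\alpha_t|\,p^{-1}\|\Psi(U_t)-\tstar\| .
\]
This again gives~\eqref{eq:length}. In both cases $R\ge\rank_g(\tstar)$, a contradiction.
\end{proof}

Stronger bounds hold under the sufficient decrease condition
\begin{equation}\label{eq:suff}
f(U_t)-f(U_{t+1})\ge a\,\|U_{t+1}-U_t\|_{U_t}^2\qquad\text{for some }a>0 .
\end{equation}
It holds for RGD with bounded positive stepsizes that satisfy the Armijo inequality. It also holds, with $a=1/2$, for alternating least squares (ALS) on a fully observed tensor.

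\begin{corollary}\label{cor:swamp}
Let $(U_t)$ in $\man_R$ satisfy~\eqref{eq:suff}, and let $f_\infty=\lim_tf(U_t)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] the sequence is alternating and $\Psi(U_t)$ converges to a tensor $\ten$ with $\rank_g(\ten)>R$;
\item[(ii)] $f_\infty<\inf_{\man_{R-1}}f$ and $(U_t)$ does not converge.
\end{enumerate}
Then $f(U_t)-f_\infty$ is not $O(t^{-1-\epsilon})$ for any $\epsilon>0$.
\end{corollary}

\begin{proof}
By~\eqref{eq:suff} and the Cauchy--Schwarz inequality,
\[
\sum_{2^n\le t<2^{n+1}}\|U_{t+1}-U_t\|_{U_t}\le\big(2^n(f(U_{2^n})-f_\infty)/a\big)^{1/2}.
\]
A rate $O(t^{-1-\epsilon})$ would make the right side summable in $n$. In case (i), together with~\eqref{eq:alt}, this contradicts Definition~\ref{def:rankg}. In case (ii), $\sqrt f$ is a Lipschitz function of the tensor, so $\liminf_t\dist(\Psi(U_t),\mathcal S_{R-1})>0$. This contradicts Proposition~\ref{prop:complete}.
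\end{proof}

Case (ii) needs no assumption of low rank or genericity on the data. It applies whenever $f(U_t)$ tends to an infimum over $\man_R$ that is not attained, provided that $\inf_{\man_{R-1}}f>0$. Indeed, one extra term can cancel the largest observed residual, so $\inf_{\man_R}f\le(1-1/|\Omega|)\inf_{\man_{R-1}}f$.

\section{Conclusion}\label{sec:concl}

The preconditioned metric defines a notion of rank that lies between the border rank $r$ and the rank. Without surplus columns, no tensor whose rank exceeds its border rank is at finite distance. With $r-1$ surplus columns, every tensor is at finite distance, and a number proportional to $r$ is sometimes necessary. Below this threshold, neither preconditioned gradient descent with bounded stepsizes nor any alternating method converges linearly to the target.

Two questions remain open. First, we have located the optimal overestimation factor only between $1+1/180000$ and $2$. Second, Theorem~\ref{thm:upper} builds its sequence from given approximate decompositions. It shows that the geometric obstruction disappears at $R=2r-1$, but not that RGD or ALS then converges linearly.

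\end{document}
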